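# A RANDOMIZED INTERIOR POINT METHOD FOR DENSE SEMIDEFINITE PROGRAMS WITH $O(\log^2 n)$ FACTORIZATIONS PER BIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of exact real arithmetic operations needed to solve a semidefinite program with $m$ linearly independent constraints on an $n\times n$ matrix, starting from a strictly feasible primal-dual pair. Classical interior point methods halve the duality gap in $O(\sqrt n)$ iterations, each of which rescales and factors the constraint data. We present a Las Vegas algorithm which, after a centering phase, halves the gap with $O(\log^2 n)$ such factorizations and an expected $\tilde O(n(m+n)^2)$ further operations. With ordinary matrix multiplication this is the cost of polylogarithmically many dense Newton steps. For $m=\Theta(n)$ the further work is nearly linear in the size of a dense input. With the matrix multiplication bounds used by Song and Zhang, the expected cost per bit is then $O(n^{3.125})$, against their $n^{3.25+o(1)}$. The exponent improves for $m=n^a$ whenever $3/4<a<4/3$.

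**Key words.** semidefinite programming, interior point methods, long steps, variance reduction, randomized linear algebra

**AMS subject classifications.** 90C22, 90C51, 68Q25, 68W20

## 1. Introduction.

The subject of this paper is the pair of semidefinite programs

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{\mathbf b^T\mathbf y:\ S=C-\sum_i y_iA_i\succeq0\Big\},\tag{1.1}$$

where all matrices are symmetric of order $n\ge2$ and the $A_i$ are linearly independent. The duality gap of a feasible pair is $X\bullet S$.

Nesterov and Nemirovskii [18] and Alizadeh [3, Theorem 3.7] proved that, from a suitable starting point, $O(\sqrt n\log(1/\epsilon))$ interior point iterations reduce the gap to $\epsilon$. An iteration applies a congruence to the $A_i$ and factors their Gram matrix. For dense data this takes $O(mn^3+m^2n^2)$ ordinary operations. In linear programming such work can be amortized, as was shown by Karmarkar [15] and much later, in a stronger form, by Cohen, Lee and Song [8]. Alizadeh [3, §3.5] pointed out the difficulty of doing the same for (1.1).

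Later research has reduced both the number of iterations and their cost. For $m<n$ the combined volumetric and logarithmic barrier gives $O((mn)^{1/4})$ iterations per bit [4, 18], and a recent barrier of Song and Zhang [21] gives $\tilde O(\sqrt m)$. Jiang, Kathuria, Lee, Padmanabhan and Song [14] obtained the running time $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$, where $\omega$ is the exponent of matrix multiplication. Huang, Jiang, Song, Tao and Zhang [13] obtained $m^{\omega+o(1)}$ for $m=\Omega(n^2)$. For $m=\Theta(n)$ none of these bounds is below $n^{3.5}$, the cost of reading the data $\sqrt n$ times. Song and Zhang [22] passed that threshold by sampling the data between exact recomputations. Their method makes $\tilde O(n^{1/4})$ recomputations and takes time $n^{3.25+o(1)}$. To our knowledge this is the best published bound.

In this article the number of recomputations becomes polylogarithmic. Let $N$ be the cost of one factorization of the data, as defined below. Let $(X_0,S_0)$ be strictly feasible with gap $g_0$, and put $\kappa:=g_0/(n\lambda_{\min}(X_0S_0))$. For $0<\epsilon\le g_0$ we prove in Theorem 4.4 that a strictly feasible pair with gap at most $\epsilon$ can be found in an expected

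$$\Big(O(N\log^2n)+\tilde O\big(n(m+n)^2\big)\Big)\log\frac{2\kappa g_0}{\epsilon}\tag{1.2}$$

real arithmetic operations. Thus the factor $\sqrt n$ in the classical work bound is replaced by a polylogarithm. This holds for all $m$ with ordinary dense matrix multiplication, and for $m=\Theta(n)$ with fast multiplication as well. The result concerns total work. It gives no improvement in parallel time, and we do not analyze bit complexity.

The method keeps the scaling fixed while the gap is halved. It writes $X\approx e^{\Theta}$ and $S\approx e^{-\Theta}$, so that centrality is automatic, and then reduces the linear infeasibility. It suffices to make that infeasibility a small constant in the *spectral* norm. We do this in $\tilde O(n)$ inexpensive steps, using estimates of the infeasibility which are renewed at geometrically spaced frequencies.

Several ingredients are borrowed. Sampling the constraint data, subtracting a low rank correction first, and reusing estimates over dyadic time scales all occur in [22], which is the closest work. The scaling is that of Nesterov and Todd [19]. Our residual is the one used in splitting methods [23], which have been combined with barriers in [17]. A nonlinear parametrization of the central path is used for linear programs in [26]. The exponential update is related to [5, 9]. The pull towards randomly renewed anchors follows Alacaoglu and Malitsky [2]; see also [6], and [25] for nested anchors. The sampling tools are credited where they appear. Our contribution is a formulation of the long step, together with a family of error norms, in which these tools give equal amortized cost on every time scale.

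In section 2 we reduce a long step to a monotone equation. In section 3 we construct the estimator. Section 4 contains the algorithm, its potential function analysis, and the complexity bounds.

**Notation and terminology.** We write $A\bullet B:=\operatorname{trace}A^TB$. The Frobenius, spectral and nuclear norms are $\|A\|$, $\|A\|_2$ and $\|A\|_*$. The letter $c$ denotes absolute constants, and $\tilde O$ hides powers of $\log n$ in our own bounds. An *operation* is an exact arithmetic operation, square root or comparison on real numbers, or the drawing of a uniform or Gaussian variate.

The span of the $A_i$ is $\mathcal L$. On the space of symmetric matrices, $P$ and $Q$ are the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$.

Given symmetric $M_1,\dots,M_m$ and a square matrix $T$, a *factorization* consists of forming all $TM_iT^T$, finding an orthonormal basis $B_i$ of their span together with its coefficients, and forming $\sum B_i^2$. We let $N\ge mn^2$ bound its cost. With ordinary multiplication $N=O(mn^3+m^2n^2)$.

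We need eigenvectors only approximately. Given a symmetric $M$, the classical Jacobi method [10], with its pivots kept in a heap, finds in $\tilde O(n^3)$ operations an exactly orthogonal $U$ such that the off-diagonal part of $U^TMU$ has norm at most $n^{-c}\|M\|$, for any fixed $c$.

We also use the following matrix Bernstein inequality [24]. If $Y$ is a sum of independent, mean zero, $n\times n$ matrices of spectral norm at most $b$, then

$$\mathbb E\|Y\|_2^2\le c\log^2 (2n)\,\big(\|\mathbb E YY^T\|_2+\|\mathbb E Y^TY\|_2+b^2\big).\tag{1.3}$$

## 2. Long steps and a monotone equation.

### 2.1. Scaling.

The equations in (1.1) confine $X$ to a translate of $\mathcal L^\perp$ and $S$ to a translate of $\mathcal L$. Any two pairs in these affine spaces satisfy

$$(X-X')\bullet(S-S')=0.\tag{2.1}$$

In particular the gap is an affine function of the pair. Call a strictly feasible pair *$\mu$-centered* if

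$$\lambda_{\min}(XS)\ge\mu/3\quad\text{and}\quad X\bullet S\le3n\mu .$$

For nonsingular $T$, the substitution

$$X\mapsto T^TXT/\mu,\qquad S\mapsto T^{-1}ST^{-T},\qquad\mathcal L\mapsto T^{-1}\mathcal LT^{-T}$$

gives an equivalent problem and divides the eigenvalues of $XS$ by $\mu$.

LEMMA 2.1. *From a $\mu$-centered pair one can compute, in $O(N)+\tilde O(n^3)$ operations, a substitution after which the affine spaces are $V+\mathcal L^\perp$ and $V+\mathcal L$, with*

$$V\succeq\tfrac12I,\qquad\|V\|^2\le4n.\tag{2.2}$$

*Proof.* Factor $S=LL^T$. The matrix $M:=L^TXL/\mu$ has eigenvalues at least $1/3$ and trace at most $3n$. Find an orthogonal $U$ with $U^TMU=\Lambda+E$, where $\Lambda$ is the diagonal part and $\|E\|\le1/25$. Take $T:=LU\Lambda^{-1/4}$. After the substitution, $S=\Lambda^{1/2}\succeq I/\sqrt3$, $\|S\|^2\le 3n$ and $\|X-S\|\le\sqrt3/25$. The matrix $V:=S+P(X-S)$ lies in both affine spaces and satisfies (2.2). □

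Until the end of section 4.1 we work in these coordinates, with an orthonormal basis $B_1,\dots,B_m$ of $\mathcal L$.

### 2.2. A parametrization of nearly central pairs.

Put

$$J:=\lceil\log_2n\rceil,\qquad \ell:=2J+32,\qquad q:=4\ell^2,\qquad R:=1600n\ell^2 .$$

Then $3R<e^\ell$. To keep all computations exact we replace the exponential by a polynomial. Let

$$f(t):=(1+t/q)^q,\qquad\varphi(t):=\tfrac q{q+1}\big[(1+t/q)^{q+1}+(1-t/q)^{q+1}\big].$$

For symmetric $\Theta$ define

$$X_\Theta:=f(\Theta),\qquad S_\Theta:=f(-\Theta),\qquad W_\Theta:=X_\Theta-S_\Theta,\qquad\Phi(\Theta):=\operatorname{trace}\varphi(\Theta).$$

The polynomial $\varphi$ is even and has nonnegative coefficients. So $\Phi$ is convex, is least at $0$, and has gradient $W_\Theta$. From the identity $\frac{q+1}q\varphi(t)=f(t)+f(-t)+t\varphi'(t)/q$ we get

$$|\varphi'(t)|\le f(t)+f(-t)\le2\varphi(t)\ \text{ for all }t,\qquad\varphi(t)\le2\big(f(t)+f(-t)\big)\ \text{ for }|t|\le q.\tag{2.3}$$

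Hence, by Weyl's inequality,

$$\Phi(\Theta+H)\le e^{2\|H\|_2}\Phi(\Theta).\tag{2.4}$$

Let $\mathcal B:=\{\Theta:\Phi(\Theta)\le R\}$. Since $\varphi(\ell)\ge f(\ell)/2\ge e^\ell/3>R$, every $\Theta\in\mathcal B$ has $\|\Theta\|_2\le\ell$. It also has $\operatorname{trace}(X_\Theta+S_\Theta)\le2R$. Whenever $\|\Theta\|_2\le\ell$, the matrices $X_\Theta$ and $S_\Theta$ are positive definite and

$$\tfrac34I\preceq X_\Theta S_\Theta=(I-\Theta^2/q^2)^q\preceq I.\tag{2.5}$$

We measure their infeasibility by the *residual*

$$Z_\Theta:=P(X_\Theta-V)-Q(S_\Theta-V).$$

Dropping the subscripts, we have

$$X-Z=V+Q(X+S-2V),\qquad S+Z=V+P(X+S-2V).$$

Thus $(X-Z,S+Z)$ lies in the affine spaces. Computing its gap in two ways gives

$$X\bullet S+Z\bullet W-\|Z\|^2=(X-Z)\bullet(S+Z)=V\bullet(X+S)-\|V\|^2.\tag{2.6}$$

For $\|\Theta\|_2\le\ell$ it follows from (2.2) and (2.5) that

$$Z\bullet W\ge\tfrac12\operatorname{trace}(X+S)-5n.\tag{2.7}$$

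LEMMA 2.2. *Suppose that*

$$\|\Theta\|_2\le\ell\quad\text{and}\quad\|Z_\Theta\|_2\le1/32.\tag{2.8}$$

*Then the pair*

$$X':=\tfrac1{17}\big(16(X_\Theta-Z_\Theta)+V\big),\qquad S':=\tfrac1{17}\big(16(S_\Theta+Z_\Theta)+V\big)$$

*is strictly feasible, with $\lambda_{\min}(X'S')\ge1/2$ and $X'\bullet S'\le3n/2$.*

*Proof.* It is a convex combination of two pairs in the affine spaces. As $V\succeq\pm16Z$, we have $X'\succeq\frac{16}{17}X$ and $S'\succeq\frac{16}{17}S$. Therefore $\lambda_{\min}(X'S')\ge(\frac{16}{17})^2\cdot\frac34>\frac12$.

Next, $Z\bullet W\le\frac1{32}\operatorname{trace}(X+S)$. By (2.7) the trace is at most $32n/3$, and so $Z\bullet W\le n/3$. The gap in (2.6) is then at most $4n/3$. Since the gap is affine, $X'\bullet S'\le(16\cdot\frac43+4)n/17<3n/2$. □

### 2.3. The equation.

For symmetric $F$ and $G$ write

$$\mathcal Z(F,G):=PF-QG,\qquad\nu(F,G):=\|F\|_*+\|G\|_* .$$

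Note that $\|\mathcal Z(F,G)\|\le\nu(F,G)$. Let

$$D(\Theta,\Theta'):=\Phi(\Theta)-\Phi(\Theta')-W_{\Theta'}\bullet(\Theta-\Theta').$$

LEMMA 2.3. *Let $\Theta,\Theta'\in\mathcal B$, $F:=X_\Theta-X_{\Theta'}$ and $G:=S_\Theta-S_{\Theta'}$. Then*

$$(Z_\Theta-Z_{\Theta'})\bullet(W_\Theta-W_{\Theta'})\ge\|Z_\Theta-Z_{\Theta'}\|^2,\tag{2.9}$$

$$\nu(F,G)^2\le16R\,D(\Theta,\Theta').\tag{2.10}$$

*Proof.* Let $\Theta$ and $\Theta'$ have orthonormal eigenvectors $\mathbf u_i$ and $\mathbf v_j$, with eigenvalues $a_i$ and $b_j$. For any functions $g,h$,

$$g(\Theta)\bullet h(\Theta')=\sum_{i,j}(\mathbf u_i^T\mathbf v_j)^2g(a_i)h(b_j).\tag{2.11}$$

On $[-\ell,\ell]$ the function $f(t)$ increases and $f(-t)$ decreases, so (2.11) gives $F\bullet G\le0$. Now (2.9) follows from

$$(PF-QG)\bullet(F-G)=\|PF-QG\|^2-F\bullet G .$$

For (2.10) put $h:=\sqrt f$. On $[-\ell,\ell]$ we have $0<h'\le h$, whence

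$$\int_b^a\big(f(t)-f(b)\big)dt\ge\int_b^a\big(h(t)-h(b)\big)h'(t)\,dt=\tfrac12\big(h(a)-h(b)\big)^2 .$$

Add the same inequality for $-a,-b$ and apply (2.11). The result is

$$\|X_\Theta^{1/2}-X_{\Theta'}^{1/2}\|^2+\|S_\Theta^{1/2}-S_{\Theta'}^{1/2}\|^2\le2D(\Theta,\Theta').$$

Finally use $\|A^2-B^2\|_*\le\|A-B\|(\|A\|+\|B\|)$, the Cauchy–Schwarz inequality, and the bound $2R$ on the traces. □

LEMMA 2.4. *Let $\gamma:=1/(64\ell)$. There is a matrix $\Theta^*$ with*

$$Z_{\Theta^*}+\gamma\Theta^*=0,\qquad\Phi(\Theta^*)\le21n,\qquad\|W_{\Theta^*}\|_*\le10n .$$

*In particular $\Theta^*\in\mathcal B$ and $\|Z_{\Theta^*}\|_2\le1/64$.*

*Proof.* The set $\{\Phi\le21n\}$ is compact and convex, with $0$ in its interior. Map $\Theta$ to the point of this set nearest to $\Theta-Z_\Theta-\gamma\Theta$. By Brouwer's theorem there is a fixed point $\Theta^*$. There $Z+\gamma\Theta^*=-tW$ for some $t\ge0$, and $t=0$ unless $\Phi(\Theta^*)=21n$.

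Since $\Theta^*\bullet W\ge0$, we have $Z\bullet W\le0$. By (2.7), $\operatorname{trace}(X+S)\le10n$, which bounds $\|W\|_*$. By (2.3), $\Phi(\Theta^*)\le20n$, and so $t=0$. □

## 3. Estimating the residual.

Evaluating $Z_\Theta$ exactly requires a pass over the data. In this section we estimate differences $\mathcal Z(F,G)$ of residuals more cheaply. We assume that $F$ and $G$ can be multiplied by a vector in $\tilde O(n^2)$ operations. This is true of the matrices in Lemma 2.3, for arbitrary $\Theta$ and $\Theta'$, because $f$ has degree $O(\log^2n)$.

### 3.1. The error norms.

For $\tau\ge1$ and symmetric $F,G,E$ define the norms

$$\|(F,G)\|_\tau^2:=\|\mathcal Z(F,G)\|^2+\frac{\nu(F,G)^2}\tau,\qquad[E]_\tau:=\max\{E\bullet(F-G):\|(F,G)\|_\tau\le1\}.$$

The second norm will measure the harm done by an error $E$ which persists for about $\tau$ steps.

LEMMA 3.1. *We have $\|E\|_2/\sqrt2\le[E]_\tau\le\sqrt\tau\|E\|_2$. Both $[PE]_\tau$ and $[QE]_\tau$ are at most $\sqrt\tau\|E\|_2+\|E\|$.*

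*Proof.* For the lower bound take $(F,G)=(\pm\mathbf x\mathbf x^T/\sqrt2,0)$ with $\mathbf x$ a unit vector. The upper bound follows from the duality of the spectral and nuclear norms. For the rest, note that $\|PF+QG\|=\|\mathcal Z(F,G)\|$ and

$$PE\bullet(F-G)=E\bullet(PF+QG)-E\bullet G,\qquad QE\bullet(F-G)=E\bullet F-E\bullet(PF+QG).\qquad\square$$

### 3.2. Removing heavy directions.

In this subsection and the next, $k$ is a power of two with $4\le k\le n/2$.

If we sample the entries of a matrix, the projection $P$ may concentrate the noise on a few directions. We therefore find $\tilde O(k)$ directions to be treated exactly. The construction resembles the reweighting of rows of high leverage in [7].

Define subspaces $\mathbb R^n=\mathcal V_0\supseteq\mathcal V_1\supseteq\dots\supseteq\mathcal V_{2J}$ as follows. Let $U_t$ be the orthogonal projector onto $\mathcal V_t$, and put $\Pi_tM:=U_tMU_t$. Let $P_t$ be the orthogonal projection onto $\Pi_t\mathcal L$. Let $\Sigma_t$ be the sum of the squares of an orthonormal basis of $\Pi_t\mathcal L$, so that $\operatorname{trace}\Sigma_t\le m$.

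Diagonalize $\Sigma_t$ on $\mathcal V_t$ up to an error of norm $m/n$. Obtain $\mathcal V_{t+1}$ by deleting the $k$ basis vectors with the largest diagonal entries, or all of them if there are fewer than $k$. Then

$$\|U_{t+1}\Sigma_tU_{t+1}\|_2\le2m/k.\tag{3.1}$$

The last subspace has codimension at most $2Jk$. The construction costs $O(N\log n)+\tilde O(n^3)$.

We say that a random symmetric matrix $\xi$ has *variance at most $v$* if $\mathbb E(\xi\bullet M)^2\le v\|M\|^2$ for all symmetric $M$.

LEMMA 3.2. *There is a linear map $\mathcal T$ from the range of $\Pi_{2J}$ to the symmetric matrices such that $P\mathcal T\xi=P\xi$ and $\|\mathcal T\xi\|\le2\|\xi\|$. If $\xi$ is random with variance at most $v$, then*

$$\mathbb E\|\mathcal T\xi\|^2\le4vm,\qquad\|\mathbb E(\mathcal T\xi)^2\|_2\le16vm/k .$$

*Proof.* A matrix in the range of $\Pi_i$ is orthogonal to $\mathcal L$ if and only if it is orthogonal to $\Pi_i\mathcal L$.

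Let $\zeta$ be in the range of $\Pi_{t+2}$. Put $\zeta_t:=P_t\zeta$, $\zeta_{t+1}:=P_{t+1}\zeta$ and $\zeta_{t+2}:=\zeta$. These three matrices are congruent modulo $\mathcal L^\perp$. So for $i=t,t+1$ the difference $\zeta_{i+1}-\zeta_i$ is orthogonal to $\Pi_i\mathcal L$, and in particular to $\zeta_i$. The matrix

$$H_i:=(I-\Pi_{i+1})\zeta_i=(I-\Pi_{i+1})(\zeta_i-\zeta_{i+1})$$

therefore satisfies $\|H_i\|^2\le\|\zeta_{i+1}\|^2-\|\zeta_i\|^2$. Moreover $H_t$ is in the kernel of $\Pi_{t+1}$ and $H_{t+1}$ is in its range, so they are orthogonal. With $\zeta':=(H_t+H_{t+1})/2$ we obtain

$$\zeta\equiv\tfrac12\big(\Pi_{t+1}P_t\zeta+\Pi_{t+2}P_{t+1}\zeta\big)+\zeta'\pmod{\mathcal L^\perp}.\tag{3.2}$$

Here $\zeta'$ is linear in $\zeta$, lies in the range of $\Pi_t$, and satisfies $\|\zeta'\|\le\|\zeta\|/2$.

Apply (3.2) to $\xi^{(0)}:=\xi$ with $t=2J-2$, then to the remainder $\xi^{(1)}$ with $t=2J-4$, and so on down to $t=0$. Let $\mathcal T\xi$ be the sum of the $J$ leading terms so produced and of $P\xi^{(J)}$. Then $P\mathcal T\xi=P\xi$. Since $\|\xi^{(i)}\|\le2^{-i}\|\xi\|$, we also have $\|\mathcal T\xi\|\le2\|\xi\|$.

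In the random case $\xi^{(i)}$ has variance at most $4^{-i}v$. For any $\zeta$ with variance at most $v'$, expand $P_t\zeta$ in the orthonormal basis defining $\Sigma_t$. This gives $\mathbb E\|P_t\zeta\|^2\le v'm$ and, for each unit vector $\mathbf x$,

$$\mathbb E\|(\Pi_{t+1}P_t\zeta)\mathbf x\|^2\le v'\,\mathbf x^TU_{t+1}\Sigma_tU_{t+1}\mathbf x\le2v'm/k .$$

By Minkowski's inequality, $(\mathbb E\|\mathcal T\xi\|^2)^{1/2}\le2\sqrt{vm}$ and

$$(\mathbb E\|(\mathcal T\xi)\mathbf x\|^2)^{1/2}\le2\sqrt{2vm/k}+2^{-J}\sqrt{vm}\le4\sqrt{vm/k}.\qquad\square$$

The map $\mathcal T$ is used only in the analysis.

### 3.3. Three sampling procedures.

We use the identity $\mathcal Z(F,G)=P(F+G)-G$ in three stages. First we replace $F$ and $G$ by explicit matrices of low rank.

LEMMA 3.3. *In $\tilde O(n^2k)$ operations one can compute a symmetric $\tilde F$ of rank $O(k)$, in factored form, such that $\|\tilde F\|\le\|F\|$ and*

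$$\mathbb E\|F-\tilde F\|_2^2\le c\|F\|_*^2/k^2,\qquad\mathbb E\|F-\tilde F\|^2\le c\|F\|_*^2/k .$$

*Proof.* Multiply $F$ by $2k$ Gaussian vectors, and let $U$ project onto the orthogonal complement of the products. Let $\sigma_j$ be the singular values of $F$. Halko, Martinsson and Tropp [12, Corollary 10.9] show that, except with probability $6e^{-k}$,

$$\|UF\|_2\le c\Big(\sigma_{k+1}+k^{-1/2}\big(\textstyle\sum_{j>k}\sigma_j^2\big)^{1/2}\Big).$$

The right side is at most $c\|F\|_*/k$. In the exceptional case $\|UF\|_2\le\|F\|_*$. Take $\tilde F:=F-UFU$, which is an orthogonal projection of $F$. The first moment bound follows. The second follows from $\|UFU\|^2\le\|UFU\|_2\|F\|_*$. □

Next we estimate the coordinates of a projection, sampling entries according to their magnitude as in [1]. Fix an orthonormal basis of $\mathbb R^n$ extending one of $\mathcal V_{2J}$, and store the $B_i$ in that basis.

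LEMMA 3.4. *Let $Y$ be symmetric of rank $O(k)$, in factored form. In an expected $\tilde O((m+n)^2k)$ operations one can compute $\mathbf h\in\mathbb R^m$ such that $\sum h_iB_i=PY+P\Xi$, where $\Xi$ is a random symmetric matrix with*

$$\mathbb E\|\Xi\|_2^2\le c\ell^2\|Y\|^2/k^2,\qquad\mathbb E\|\Xi\|^2\le4\|Y\|^2/k .$$

*Proof.* We may assume $Y\ne0$. Write out $Y$ in the fixed basis, at cost $O(n^2k)$. Let $y_e$ be its coordinates with respect to the orthonormal elementary symmetric matrices. Keep exactly the $O(nkJ)$ coordinates outside the range of $\Pi_{2J}$. With $s:=(m+n)k$, keep each other coordinate independently with probability

$$\pi_e:=\min\{1,\ s(y_e^2/\|Y\|^2+n^{-2})\},$$

and divide it by $\pi_e$. Call the result $\hat Y$, and put $h_i:=B_i\bullet\hat Y$. Each retained coordinate costs $O(m)$ operations, which gives the stated cost.

The error $\xi:=\hat Y-Y$ lies in the range of $\Pi_{2J}$. Its coordinates are independent with mean zero, and it has variance at most $v:=\|Y\|^2/s$. If $\pi_e<1$ then $\pi_e\ge2s|y_e|/(n\|Y\|)$, so every coordinate of $\xi$ is bounded by $\|Y\|/(2k)$.

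Put $\Xi:=\mathcal T\xi$. It is a sum of independent, mean zero matrices of norm at most $\|Y\|/k$. Since $vm\le\|Y\|^2/k$, Lemma 3.2 and (1.3) complete the proof. □

Last, we pass from coordinates back to a matrix by sampling in a Pauli basis, as in [11]. Pad all matrices with zeros to order $n':=2^J$, and index rows and columns by binary vectors of length $J$. For binary vectors $\mathbf c,\mathbf d$, consider the matrix with entry $(-1)^{\mathbf c^T\mathbf a}/\sqrt{n'}$ in each position $(\mathbf a,\mathbf a+\mathbf d\bmod2)$ and zeros elsewhere. These matrices $H_e$ form an orthonormal basis of all real matrices of order $n'$, and $H_eH_e^T=H_e^TH_e=I/n'$. Conversion to or from this basis takes $O(n^2\log n)$ operations by Walsh–Hadamard transforms. We store the $B_i$ in this basis too.

LEMMA 3.5. *Given $\mathbf h$ and an explicit symmetric $\tilde G$, let $M:=\sum h_iB_i-\tilde G$. In an expected $\tilde O(n^2+mnk)$ operations one can compute a symmetric $\hat M$ with*

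$$\mathbb E\|\hat M-M\|_2^2\le c\ell^3\|M\|^2/k .$$

*Proof.* After $\tilde G$ is transformed, each coefficient $M_e:=M\bullet H_e$ costs $O(m)$ operations. A *trial* selects each index independently with probability $\pi:=k/n'$, and forms $\pi^{-1}\sum M_eH_e$ over the selected indices. Perform $\ell$ independent trials, and keep one in which the largest selected $|M_e|$ is smallest. Remove the padding and symmetrize; this does not increase the error.

Call $e$ *heavy* if $M_e^2>2\pi\|M\|^2$. There are at most $1/(2\pi)$ heavy indices. By the Cauchy–Schwarz inequality, their contribution to $M$ has spectral norm at most $\|M\|/\sqrt{2k}$.

In one trial, the error on the other indices is a sum of independent, mean zero matrices of spectral norm at most $\sqrt{2/k}\,\|M\|$. Both variance terms in (1.3) are at most $\|M\|^2/k$. So the mean squared spectral norm of this error is at most $c\ell^2\|M\|^2/k$. For the retained trial it is at most $\ell$ times as large.

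Each trial avoids all heavy indices with probability at least $1/2$. Hence the retained trial avoids them except with probability $2^{-\ell}$. In the exceptional case the whole error is at most $\|M\|/\pi$, and $2^{-\ell}/\pi^2\le1/k$. □

### 3.4. An unbiased estimator.

THEOREM 3.6. *Let $K:=6\ell$. After a deterministic preprocessing of cost $O(N\log^2n)+\tilde O(n^3)$, one can compute for any $F,G$ as above and any $\tau\ge1$ a random symmetric matrix $\mathrm{Est}_\tau(F,G)$ such that*

$$\mathbb E\,\mathrm{Est}_\tau(F,G)=\mathcal Z(F,G),\qquad\mathbb E\big[\mathrm{Est}_\tau(F,G)-\mathcal Z(F,G)\big]_\tau^2\le\frac{\|(F,G)\|_\tau^2}{8K^2}.$$

*The expected cost is $\tilde O((m+n)^2\tau)$, and each call uses only fresh random numbers.*

*Proof.* The preprocessing performs the constructions above for all $O(\log n)$ values of $k$. Abbreviate $\mathcal Z:=\mathcal Z(F,G)$ and $\nu:=\nu(F,G)$.

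For a power of two $k\ge\max\{4,\tau\}$ define $\hat M_k$ as follows. If $k>n/2$, compute $\mathcal Z$ exactly. Otherwise apply Lemma 3.3 to $F$ and to $G$, then Lemma 3.4 to $Y:=\tilde F+\tilde G$, and then Lemma 3.5. In either case the expected cost is $\tilde O((m+n)^2k)$.

The matrix $M$ of Lemma 3.5 satisfies

$$M-\mathcal Z=P(\tilde F-F)-Q(\tilde G-G)+P\Xi .$$

Each of the three matrices being projected has mean squared spectral norm at most $c\ell^2\nu^2/k^2$, and mean squared Frobenius norm at most $c\nu^2/k$. Thus $\mathbb E\|M\|^2\le c\|(F,G)\|_\tau^2$, and Lemma 3.1 gives $\mathbb E[M-\mathcal Z]_\tau^2\le c\ell^2\nu^2/k$. Together with Lemmas 3.1 and 3.5 this yields

$$\mathbb E[\hat M_k-\mathcal Z]_\tau^2\le c\ell^3\,\frac\tau k\,\|(F,G)\|_\tau^2.\tag{3.3}$$

We remove the bias by randomized telescoping [20]. Let $k_i:=2^ik_0$, and let $i^*\le\ell$ be the first index with $k_{i^*}>n/2$. Take independent $\beta_i\in\{0,1\}$ with mean $2^{-i}$, and set

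$$\mathrm{Est}_\tau:=\hat M_{k_0}+\sum_{i=1}^{i^*}2^i\beta_i\big(\hat M_{k_i}-\hat M_{k_{i-1}}\big),$$

computing only the terms that are needed. Its mean is $\mathcal Z$, and its expected cost is $\tilde O((m+n)^2k_0)$. By (3.3) and Minkowski's inequality, its mean squared error is at most $c\ell^5(\tau/k_0)\|(F,G)\|_\tau^2$. A suitable power of two $k_0=\Theta(\ell^7\tau)$ gives the result. □

## 4. An interior point algorithm.

### 4.1. The inner iteration and its potential function.

We approximate the matrix $\Theta^*$ of Lemma 2.4. The algorithm keeps *anchors* $\Theta_0,\dots,\Theta_J$ and estimates $\hat Z_j$ of their residuals. At each step, anchor $j$ is renewed with probability $p_j$. The parameters are

$$p_j:=2^{-j},\qquad\eta:=\frac1{64R},\qquad\rho:=\frac{\eta\gamma}\ell,\qquad t_{\max}:=\lceil3\ell/\rho\rceil=O(n\ell^5).$$

> **Algorithm LONG STEP**
>
> **Input:** a $\mu$-centered pair.
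>
> **Method:**
>
> 1) Scale as in Lemma 2.1 and preprocess as in Theorem 3.6.
>
> 2) Set every $\Theta_j:=0$, and set every $\hat Z_j$ to the exact residual at $0$.
>
> 3) Repeat steps a) to d) $t_{\max}$ times.
>
>  a) Set $\Theta_+:=\big(\sum_jp_j\Theta_j-\eta\hat Z_0\big)\big/\big(\sum_jp_j+\eta\gamma\big)$.
>
>  b) Draw $i\in\{0,\dots,J\}$ with $\Pr[i\ge j]=p_j$.
>
>  c) If $i=J$, set $\hat Z_+:=Z_{\Theta_+}$. Otherwise set
>  $\hat Z_+:=\hat Z_{i+1}+\mathrm{Est}_{2^i}(X_{\Theta_+}-X_{\Theta_{i+1}},\,S_{\Theta_+}-S_{\Theta_{i+1}})$.
>
>  d) For all $j\le i$ set $\Theta_j:=\Theta_+$ and $\hat Z_j:=\hat Z_+$.
>
> 4) If $\Theta_0$ satisfies (2.8), return the pair of Lemma 2.2 in the original coordinates. Otherwise go to 2).

FIG. 4.1. *One major iteration.*

For the analysis put

$$D_j:=D(\Theta_j,\Theta^*),\qquad z_j:=Z_{\Theta_j}-Z_{\Theta^*},\qquad w_j:=W_{\Theta_j}-W_{\Theta^*},$$

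and define $D_+,z_+,w_+$ in the same way from $\Theta_+$. The errors of the individual levels are

$$E_j:=(\hat Z_j-Z_{\Theta_j})-(\hat Z_{j+1}-Z_{\Theta_{j+1}})\quad(j<J),\qquad E_J:=0 .$$

Write $e_j:=[E_j]_{2^j}$. Since $\hat Z_J$ is always exact,

$$\hat Z_0=Z_{\Theta_0}+\sum_jE_j.\tag{4.1}$$

A step with index $i$ sets $E_j$ to zero for $j<i$, replaces $E_i$ by a fresh error of mean zero, and leaves the other $E_j$ unchanged.

Let $a_j:=p_j/(p_j-\rho)$, which lies in $[1,2]$. The *potential function* is

$$\psi:=\sum_{j=0}^Ja_j\psi_j,\qquad\psi_j:=D_j+\frac\eta{p_j}\Big(\frac{\|z_j\|^2}K+Ke_j^2-E_j\bullet w_j\Big).$$

The last term compensates for the reuse of the error $E_j$ over about $1/p_j$ steps.

LEMMA 4.1. *If all anchors are in $\mathcal B$, then*

$$\psi_j\ge\frac12D_j+\frac\eta{2p_j}\Big(\frac{\|z_j\|^2}K+Ke_j^2\Big).\tag{4.2}$$

*If in addition $\psi\le R/18$, then $\Theta_+\in\mathcal B$.*

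*Proof.* By the definition of $e_j$ and by (2.10),

$$|E_j\bullet w_j|\le e_j\big(\|z_j\|^2+16Rp_jD_j\big)^{1/2}\le\frac K2e_j^2+\frac{\|z_j\|^2+16Rp_jD_j}{2K}.$$

This proves (4.2).

Now let $\psi\le R/18$. Then $D_j\le R/9$, and by Lemma 2.4,

$$\Phi(\Theta_j)=D_j+\Phi(\Theta^*)+W_{\Theta^*}\bullet(\Theta_j-\Theta^*)\le R/9+21n+20n\ell\le R/8 .$$

Also $(\eta e_j)^2\le\eta Rp_j/9=p_j/576$, so $\eta\sum_j\|E_j\|_2\le1/4$ by Lemma 3.1. The trace bounds give $\|z_0\|\le4R$, so $\eta\|Z_{\Theta_0}\|_2\le1/4$. By (4.1), $\eta\|\hat Z_0\|_2\le1$.

Thus $\Theta_+$ is within spectral distance $1$ of a convex combination of the anchors and $0$. Convexity and (2.4) give $\Phi(\Theta_+)\le e^2R/8\le R$. □

THEOREM 4.2. *Suppose that all anchors are in $\mathcal B$ and $\psi\le R/18$. Then, conditionally on the present state, the potential $\psi'$ after one step satisfies $\mathbb E\psi'\le(1-\rho)\psi$.*

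*Proof.* The matrix $\Theta_+$ is determined by the present state, and it lies in $\mathcal B$ by Lemma 4.1. Put

$$d_j:=p_j\,\nu(X_{\Theta_+}-X_{\Theta_j},\,S_{\Theta_+}-S_{\Theta_j})^2,\qquad r_j^2:=\|z_+-z_j\|^2+d_j .$$

For $j<J$ the event $i=j$ has probability $p_j/2$. On that event, by Theorem 3.6, the new $E_j\bullet w_+$ has mean zero and the new $e_j^2$ has mean at most $2r_{j+1}^2/(8K^2)$.

The weights satisfy $a_j(1-p_j)=(1-\rho)a_j-p_j$ and $a_jp_j=p_j+a_j\rho$. Since $J+1\le\ell/2$, we also have $\rho\sum a_j\le\eta\gamma$. Hence

$$\begin{aligned}\mathbb E\psi'-(1-\rho)\psi\le{}&\sum_jp_j(D_+-D_j)+\eta\gamma D_+\\&+\eta\sum_j\Big(\frac{2\|z_+\|^2-\|z_j\|^2}K-Ke_j^2+E_j\bullet w_j+\frac{r_j^2}{4K}\Big).\end{aligned}\tag{4.3}$$

We bound the first sum. The definition of $D$ gives

$$D_+-D_j=w_+\bullet(\Theta_+-\Theta_j)-D(\Theta_j,\Theta_+),$$

and $p_jD(\Theta_j,\Theta_+)\ge4\eta d_j$ by (2.10). Step 3a, (4.1) and the equation for $\Theta^*$ give

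$$\sum_jp_j(\Theta_+-\Theta_j)=-\eta\Big(z_0+\sum_jE_j+\gamma(\Theta_+-\Theta^*)\Big).$$

By convexity, $w_+\bullet(\Theta_+-\Theta^*)\ge D_+$. Therefore

$$\sum_jp_j(D_+-D_j)+\eta\gamma D_+\le-\eta\Big(4\sum_jd_j+z_0\bullet w_++\sum_jE_j\bullet w_+\Big).\tag{4.4}$$

Both $\|w_+-w_0\|^2$ and $\|z_+-z_0\|^2$ are at most $d_0$. Using (2.9), we get

$$z_0\bullet w_+\ge\|z_0\|^2-\|z_0\|\sqrt{d_0}\ge\tfrac12\|z_0\|^2-\tfrac12d_0\ge\tfrac14\|z_+\|^2-d_0.\tag{4.5}$$

By the definition of $e_j$,

$$E_j\bullet(w_j-w_+)\le e_jr_j\le Ke_j^2+\frac{r_j^2}{4K}.\tag{4.6}$$

Substitute (4.4)–(4.6) in (4.3), and use $r_j^2\le2\|z_+\|^2+2\|z_j\|^2+d_j$. The terms in $e_j^2$ and $\|z_j\|^2$ cancel, leaving

$$\mathbb E\psi'-(1-\rho)\psi\le\eta\Big(\frac{3(J+1)}K-\frac14\Big)\|z_+\|^2-2\eta\sum_jd_j\le0.\qquad\square$$

COROLLARY 4.3. *Given a $\mu$-centered pair, Algorithm LONG STEP returns a strictly feasible pair with*

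$$\lambda_{\min}(XS)\ge\mu/2,\qquad X\bullet S\le3n\mu/2.\tag{4.7}$$

*It uses $O(\log^2n)$ factorizations and an expected $\tilde O(n(m+n)^2)$ further operations.*

*Proof.* Any pair returned satisfies (4.7) by Lemma 2.2. We show that each execution of steps 2–4 succeeds with probability at least $1/2$.

Initially $E_j=0$ and $D_j\le W_{\Theta^*}\bullet\Theta^*\le10n\ell$. The residual at $0$ has norm $\|I-V\|\le3\sqrt n$, so $\|z_j\|^2\le10n$. As $\eta/p_j\le1$, the initial potential is at most $11n\ell^2\le R/144$.

Write $\psi^{(t)}$ for the potential after $t$ steps. For the analysis, stop the process when this first exceeds $R/18$. By Lemma 4.1 the anchors remain in $\mathcal B$ up to and including that time. By Theorem 4.2 the stopped potential is a nonnegative supermartingale. The maximal inequality shows that stopping occurs with probability at most $1/8$.

Let $\mathcal G$ be the event that the process has not stopped by time $t_{\max}$. Iterating Theorem 4.2 gives $\mathbb E(\psi^{(t_{\max})}1_{\mathcal G})\le e^{-3\ell}R/144$. By (4.2), $\|z_0\|^2\le2K\psi/\eta$. So at time $t_{\max}$, Markov's inequality gives

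$$\Pr\big[\mathcal G\text{ and }\|z_0\|>\tfrac1{64}\big]\le64^2\cdot\frac{2K}\eta\cdot\frac{R}{144}\,e^{-3\ell}\le R^3e^{-3\ell}\le\frac1{27}.$$

Outside these two bad events, $\Theta_0\in\mathcal B$ and $\|Z_{\Theta_0}\|_2\le\frac1{64}+\frac1{64}$. Then (2.8) holds.

It remains to count operations. An exact residual costs $\tilde O(mn^2+n^3)$. The test (2.8) costs no more, since it reduces to four tests of semidefiniteness. Whatever the state, one pass through steps 3a–3d has expected cost

$$\sum_jp_j\,\tilde O\big((m+n)^22^j\big)=\tilde O\big((m+n)^2\big).$$

There are $\tilde O(n)$ passes in each execution, and at most two executions on average. □

### 4.2. The complexity theorem.

THEOREM 4.4. *Let $(X_0,S_0)$ be a given strictly feasible pair for (1.1). Put $g_0:=X_0\bullet S_0$ and $\kappa:=g_0/(n\lambda_{\min}(X_0S_0))$, and let $0<\epsilon\le g_0$. There is a Las Vegas algorithm which finds strictly feasible $X$ and $\mathbf y$ with*

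$$C\bullet X-\mathbf b^T\mathbf y\le\epsilon$$

*in $O(\log(2\kappa g_0/\epsilon))$ major iterations. Each uses $O(\log^2n)$ factorizations and an expected $\tilde O(n(m+n)^2)$ further real arithmetic operations.*

*Proof.* Put $\mu:=g_0/n$. We first find a $\mu$-centered pair. For $0<t\le2\mu$, let *problem $t$* have the primal affine space $X_0+tS_0^{-1}+\mathcal L^\perp$ and the original dual affine space. The pair $(X_0+2\mu S_0^{-1},S_0)$ is $\mu$-centered for problem $2\mu$.

Given a $\mu$-centered pair for problem $t$, apply Corollary 4.3 to obtain $(X,S)$ satisfying (4.7). By (2.1),

$$X_0\bullet S\le X\bullet S+(X_0+tS_0^{-1})\bullet S_0\le9n\mu/2 .$$

Hence $(\frac23X+\frac13X_0,\,S)$ is $\mu$-centered for problem $2t/3$.

After $O(\log2\kappa)$ repetitions we have $2tS_0^{-1}\preceq X_0$. At that point we use the primal matrix $\frac23(X-tS_0^{-1})+\frac13X_0$ instead. It lies in the original affine space, and between $\frac23X$ and $\frac23X+\frac13X_0$ in the semidefinite order. So with $S$ it forms a $\mu$-centered pair for (1.1).

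A pair satisfying (4.7) is $(\mu/2)$-centered. Each further major iteration therefore halves $\mu$, and $O(\log(2g_0/\epsilon))$ of them suffice. One more factorization recovers $\mathbf y$ from $S$. □

### 4.3. Feasibility and boundedness.

When no interior pair is known we use artificial variables, as in [3, §3.3] and [16].

COROLLARY 4.5. *Suppose that (1.1) has optimal solutions $X^*$ and $(\mathbf y^*,S^*)$ with common value $z^*$. Suppose that a known $B\ge1$ bounds all $|b_i|$ and the spectral norms of $C$, the $A_i$, $X^*$ and $S^*$. Then for $0<\epsilon\le1$, $O(\log(nB/\epsilon))$ major iterations, on a problem of order $n+2$ with $m+1$ constraints, give $X\succ0$, $S\succ0$ and $\mathbf y$ for which*

$$|A_i\bullet X-b_i|,\qquad\Big\|C-\sum y_iA_i-S\Big\|_2,\qquad|C\bullet X-z^*|,\qquad|\mathbf b^T\mathbf y-z^*|$$

*are all at most $\epsilon$.*

*Proof.* Let $r:=4nB$, and define the block diagonal matrices

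$$\bar C:=\operatorname{Diag}(C,r^2,0),\qquad\bar A_i:=\operatorname{Diag}(A_i,\ b_i-r\operatorname{trace}A_i,\ 0),\qquad\bar A_0:=\operatorname{Diag}(C-rI,0,-1).$$

Put $\bar X_0:=\operatorname{Diag}(rI,1,r^2)$ and $b_0:=\bar A_0\bullet\bar X_0$. Then $\bar X_0$ and $\bar S_0:=\bar C-\bar A_0$ are strictly feasible, with product $r^2I$. Theorem 4.4 applies with $\kappa=1$.

The original optimal solutions extend to feasible matrices $\bar X^*=\operatorname{Diag}(X^*,0,x^*)$ and $\bar S^*=\operatorname{Diag}(S^*,s^*,0)$, where

$$x^*=r^2+(rI-C)\bullet(rI-X^*)\ge r^2,\qquad s^*=r^2-(X^*-rI)\bullet(C-S^*)\ge r^2/2 .$$

They are complementary, so the optimal value is still $z^*$.

Let $(\bar X,\bar S)$ be feasible with gap $g$. By (2.1), $g=\bar X\bullet\bar S^*+\bar X^*\bullet\bar S$. Hence the artificial variables $\bar X_{n+1,n+1}$ and $y_0=\bar S_{n+2,n+2}$ are at most $2g/r^2$. Their coefficients in the original constraints and in the objectives are bounded by $(n+2)r^2$. Taking the leading blocks as $X$ and $S$, all the stated errors are $O(ng)$. It suffices to make $g$ a small multiple of $\epsilon/n$. □

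### 4.4. Comparison with earlier running times.

With ordinary multiplication, $n(m+n)^2=O(mn^3+m^2n^2)$. A major iteration then costs polylogarithmically many dense iterations of the algorithm of [3], and it replaces $O(\sqrt n)$ of them.

For fast multiplication, let $\omega(a,b,d)$ be the exponent for multiplying an $n^a\times n^b$ matrix by an $n^b\times n^d$ matrix. This function is symmetric, convex and homogeneous. Let $m=n^a$. A factorization needs a bounded number of products with dimensions $(n,n,mn)$ or $(m,n^2,m)$, in some order. It also needs a block Cholesky factorization of a Gram matrix of order $m$, in which zero pivots are skipped. So the exponent of $n$ in (1.2) is

$$\max\{\omega(1,1,1+a),\ \omega(a,2,a),\ 1+2a,\ 3\}.$$

COROLLARY 4.6. *For $m=\Theta(n)$, each major iteration in Theorem 4.4 and Corollary 4.5 takes an expected $n^{\omega(2,1,1)+o(1)}$ operations.*

For a numerical comparison we take the bounds $\omega\le9/4$ and $\omega(2,1,1)<25/8$, as quoted and used in [22, Fact 2.1]. None of our proofs depends on them. Convexity gives the following exponents.

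| range of $a$ | Song and Zhang [22] | this paper |
|---|---|---|
| $3/4<a\le6/7$ | $9/4+a$ | $3$ |
| $6/7\le a\le1$ | $9/4+a$ | $9/4+7a/8$ |
| $a=1$ | $3.25$ | $<3.125$ |
| $1\le a\le6/5$ | $2+5a/4$ | $7/4+11a/8$ |
| $6/5\le a<4/3$ | $2+5a/4$ | $1+2a$ |

FIG. 4.2. *Exponents of the running time for dense problems with $m=n^a$.*

Outside this range we claim no improvement on [13, 21, 22]. The algorithm does not exploit sparsity, its logarithmic factors are large, and its inner loop has $\tilde O(n)$ sequential steps. For $m=\Theta(n)$ everything except the factorizations takes nearly linear time. Whether their cost can also be made nearly linear remains open.
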